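\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
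\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Measuring All but One Qubit: Compression of State Pairs\\ and a Characterization of the $\alpha$-$z$ R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measured R\'enyi divergences, the targets of quantum neural estimators, regularize to sandwiched-type divergences. They do not reach the Petz divergences, which govern the error exponents of hypothesis testing. We show that leaving a single qubit unmeasured removes this obstruction. For every pair of states in dimension $d$, there is a channel, depending on the pair, that outputs classical data and one qubit and increases the Bayes error by a factor $O(d^3)$, simultaneously for all priors. If the Thompson distance of the states is at most $\log b$, with $b\ge2$, a factor $O(\log^3 b)$ is attainable in every dimension. In the worst case, a complete measurement loses a power of $b$, and no quantum output of fixed size achieves a constant factor. We prove that every $\alpha$-$z$ R\'enyi divergence in the data-processing range, including the Petz divergences of orders in $(0,2]$, is the regularization of its version measured up to one qubit. We then show that these divergences are determined by qubits: a divergence on finite-dimensional states that is additive, satisfies data processing, and agrees with one of them on pairs of qubit states agrees with it in every dimension. In particular, this characterizes the Umegaki relative entropy without a continuity assumption.
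\end{abstract}

\tableofcontents

\section{Introduction}

R\'enyi identified his family of information measures by a short list of axioms~\cite{Renyi}. In quantum theory, each R\'enyi divergence has many extensions. The Petz divergences~\cite{Petz} give the error exponents of binary hypothesis testing~\cite{ACM,NS,ANSV}, and the sandwiched divergences~\cite{MDSFT,WWY} give its strong converse exponents~\cite{MO}. Both belong to the $\alpha$-$z$ family~\cite{AD}, and both tend to the Umegaki relative entropy~\cite{Umegaki} as the order tends to one. All members of a given order coincide on commuting states.

A direct way to access a quantum divergence is to measure the states and compare the outcome distributions. The quantum neural estimator (QNE) of~\cite{GPSW} works in this way, and Sreekumar, Goldfeld, and Wilde~\cite{SGW} studied its risk over pairs of states at bounded Thompson distance. They asked whether such estimators can also handle the Umegaki, sandwiched, and Petz divergences. The first two are limits of measured divergences of many copies. The Petz divergences are not, however many copies are measured jointly. Before any statistical question, one must therefore ask how much of the quantum system has to be left unmeasured to retain them. We show that one qubit is enough.

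\subsection{Summary of Contributions}

We call a channel a \emph{qubit instrument} if its output consists of a classical register and one qubit. The \emph{loss} of a channel on a pair of states is the largest factor, over all priors, by which it increases the minimal error probability of discriminating them. Let $\cS_d(b)$ be the class of pairs of full-rank states in dimension $d$ at Thompson distance at most $\log b$, where $b\ge2$. All systems are finite-dimensional. Our results are as follows.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Quantum output & Upper bound on the loss & Worst-case lower bound\\
\hline
none & $b$ & $\Omega(b^{1/4}/\log b)$ for $d=2$\\
\hline
dimension $m\ge2$ & $O\big((d\wedge\log b)^3\big)$ & $\Omega(L/m)$ for $d=2L$, $b=256^{L+1}$\\
\hline
\end{tabular}
\caption{The smallest loss attainable on a pair in $\cS_d(b)$ when the classical output is unrestricted. The upper bound in the first row is trivial, since it is attained by discarding the state. The upper bound in the second row is attained with $m=2$.}
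\label{tab:summary}
\end{table}

\begin{enumerate}[(i)]
\item Every pair of states admits a qubit instrument with loss $O(d^3)$, and every pair in $\cS_d(b)$ admits one with loss $O(\log^3b)$ (Theorem~\ref{thm:compress}). In the worst case the qubit is necessary, and the exponent $3$ cannot be lowered below $1$ (Proposition~\ref{prop:lower}). See Table~\ref{tab:summary}.

\item In the whole range of $(\alpha,z)$ where data processing holds, the $\alpha$-$z$ divergence equals the largest divergence per copy that asymptotically survives a qubit instrument (Theorem~\ref{thm:reg}). For pairs in $\cS_d(b)$, one instrument on $n$ copies serves all Petz orders $\alpha\in(0,1)$, with an error of order $\log n/((1-\alpha)n)$ whose constant depends only on $b$ (Corollary~\ref{cor:petz}).

\item In the same range, the $\alpha$-$z$ divergence is the only divergence that is additive, satisfies data processing, and takes its values on pairs of qubit states (Theorem~\ref{thm:unique}). This includes the Umegaki relative entropy, the Petz divergences of orders in $(0,2]$, and the sandwiched divergences of orders in $[1/2,\infty)$.
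\end{enumerate}

Like the optimal measurement in a measured divergence, our instruments depend on the pair of states. We make no claim about their circuit size or about the number of copies needed to learn them.

\subsection{Literature Review and Related Work}

Hiai and Petz~\cite{HP} proved that the measured relative entropy regularizes to the Umegaki relative entropy. The corresponding limit for R\'enyi divergences is the sandwiched divergence when $\alpha\ge1/2$~\cite{MO,HT}, and a multiple of a sandwiched divergence with reversed arguments when $\alpha<1/2$. For noncommuting states and $\alpha\in(0,1)$, it is strictly smaller than the Petz divergence; see Mosonyi and Hiai~\cite[Lemma~III.10 and Remark~III.12]{MH}. These are the closest predecessors of Theorem~\ref{thm:reg}. A variational algorithm for Petz divergences that does not pass through a measured divergence is given in~\cite{LF}.

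Two projections can be brought simultaneously into blocks of size at most two~\cite{Halmos}. One qubit therefore suffices to postpone the choice between \emph{two} projective tests, a fact used in the study of discrimination with post-measurement information~\cite{BWW}. Larger families of measurements generically admit no exact compression~\cite{BRW}. Theorem~\ref{thm:compress} postpones the choice among a continuum of tests, and it controls relative errors, so it remains informative when error probabilities are exponentially small. For $n$ copies of two pure states, one qubit holds all the information. For mixed states, the Schur transform gives a lossless compression to $O(d^2\log n)$ qubits~\cite{BCZ}. We use that compression in the form given in~\cite{SGW}.

Classical additive divergences satisfying data processing were characterized in~\cite{MPST}. Their minimal and maximal quantum extensions differ~\cite{Matsumoto13,GT}, so commuting states do not determine a quantum divergence. Known characterizations of the Umegaki relative entropy add asymptotic continuity~\cite{Matsumoto10}, or continuity and superadditivity~\cite{WGE}. Theorem~\ref{thm:unique} instead adds a condition in dimension two. Its proof follows the strategy of~\cite{Matsumoto10,GT}, which bounds a divergence from below by distilling simple pairs and from above by preparing the given pair from simple ones. The $\alpha$-$z$ divergences with $\alpha<1$ also appear in conversion criteria for classical mixtures of pure pairs~\cite{VTH}. General additive quantum R\'enyi divergences are studied in~\cite{Char}; Remark~\ref{rem:transpose} explains why that work rules out a purely formal proof of Theorem~\ref{thm:unique}.

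Our construction borrows two further ideas. One is the splitting of a diagonally dominant matrix into positive $2\times2$ blocks~\cite{BCPT}. The other is the passage from testing errors to R\'enyi quantities by integration over the prior, as in~\cite{HiT}.

\subsection*{Paper Organization}

Section~\ref{sec:prelim} collects definitions and the known results that we need. Section~\ref{sec:compress} states the compression and regularization theorems, and Section~\ref{sec:unique} states the characterization. Section~\ref{sec:proofs} contains the main proofs, and Section~\ref{sec:concl} lists open questions. The lower bounds are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}

We write $\HH_d$ for a complex Hilbert space of dimension $d\ge2$, $\norm{\cdot}$ for the vector and operator norms, and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. For a vector $v$, not necessarily normalized, $[v]\coloneqq\ket v\!\bra v$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Powers of positive semi-definite operators are taken on their supports, and $\hat A\coloneqq A/\Tr A$. A test is an operator $0\le T\le I$. Logarithms are natural unless a base is shown, and $\wedge$ and $\vee$ denote minimum and maximum. For $b\ge2$, we set
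\[
\cS_d(b)\coloneqq\{(\rho,\sigma):\ \rho,\sigma>0\text{ are states on }\HH_d,\ \ b^{-1}\sigma\le\rho\le b\sigma\},
\qquad L_b\coloneqq2\lceil\log_2b\rceil+1.
\]

\subsection{Quantum R\'enyi Divergences}

For $A,B\ge0$, $\alpha\in(0,1)\cup(1,\infty)$, and $z>0$, let
\[
Q_{\alpha,z}(A\|B)\coloneqq\Tr\Big[\big(A^{\frac{\alpha}{2z}}B^{\frac{1-\alpha}{z}}A^{\frac{\alpha}{2z}}\big)^z\Big],
\]
with the value $+\infty$ if $\alpha>1$ and $\supp A\not\subseteq\supp B$. For states, $\sD_{\alpha,z}\coloneqq\frac1{\alpha-1}\log Q_{\alpha,z}$. The Petz divergence corresponds to $z=1$ and the sandwiched divergence to $z=\alpha$. We write $\sD_{1,1}$ for the Umegaki relative entropy. It satisfies $\sD_{1,1}=\inf_{1<\alpha\le2}\sD_{\alpha,1}$.

\begin{definition}[Additive divergence]
An additive divergence $\DD$ assigns a value in $[0,\infty]$ to every pair of states on a common finite-dimensional space, so that for all states and all channels $\Phi$,
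\[
\DD(\Phi(\rho)\|\Phi(\sigma))\le\DD(\rho\|\sigma),\qquad
\DD(\rho\otimes\rho'\|\sigma\otimes\sigma')=\DD(\rho\|\sigma)+\DD(\rho'\|\sigma').
\]
\end{definition}

By the work completed in~\cite{Zhang}, $\sD_{\alpha,z}$ is an additive divergence exactly when $(\alpha,z)$ belongs to
\[
\cA\coloneqq\{0<\alpha<1,\ \alpha\vee(1-\alpha)\le z<\infty\}\cup\{(1,1)\}\cup\{\alpha>1,\ \tfrac\alpha2\vee(\alpha-1)\le z\le\alpha\}.
\]

Fix spectral decompositions $A=\sum_i\lambda_i[\psi_i]$ and $B=\sum_j\mu_j[\varphi_j]$ on $\HH_d$, listing only positive eigenvalues, and put
\[
\Gamma_{\alpha,z}(A\|B)\coloneqq\max_{i,j}\lambda_i^\alpha\mu_j^{1-\alpha}\abs{\langle\psi_i|\varphi_j\rangle}^{2z}.
\]
When finite, $Q_{\alpha,z}(A\|B)$ is the sum of the $2z$-th powers of the singular values of $A^{\alpha/2z}B^{(1-\alpha)/2z}$. The norm of a $d\times d$ matrix lies between the largest modulus of an entry and $d$ times that modulus. Hence
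\begin{equation}\label{eq:entry}
\Gamma_{\alpha,z}(A\|B)\le\big\|A^{\frac\alpha{2z}}B^{\frac{1-\alpha}{2z}}\big\|^{2z}\le Q_{\alpha,z}(A\|B)\le d^{1+2z}\,\Gamma_{\alpha,z}(A\|B).
\end{equation}

\subsection{Bayes Errors}

For $A,B\ge0$ and $\gamma>0$, define
\[
\se_\gamma(A,B)\coloneqq\min_{0\le T\le I}\ \gamma\Tr[A(I-T)]+\Tr[BT].
\]
For states, $\se_\gamma/(1+\gamma)$ is the minimal error probability at prior odds $\gamma:1$. The function $\se_\gamma(A,B)$ is continuous and nondecreasing in $\gamma$, $A$, and $B$, while $\se_\gamma/\gamma$ is nonincreasing in $\gamma$. It is additive over direct sums and cannot decrease under a channel. For $(\rho,\sigma)\in\cS_d(b)$, the definition gives
\begin{equation}\label{eq:ends}
\se_\gamma=\gamma\ \text{ if }\gamma\le b^{-1},\qquad
\se_\gamma=1\ \text{ if }\gamma\ge b,\qquad
\se_\gamma\ge(\gamma\wedge b^{-1})\vee(\gamma b^{-1}\wedge1).
\end{equation}
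We use the bounds of Nussbaum and Szko\l a and of Audenaert et al.~\cite{NS,ACM,ANSV}: for $\alpha\in(0,1)$,
\begin{equation}\label{eq:NSA}
\frac12\sum_{i,j}(\gamma\lambda_i\wedge\mu_j)\abs{\langle\psi_i|\varphi_j\rangle}^2\le\se_\gamma(A,B)\le\gamma^\alpha Q_{\alpha,1}(A\|B).
\end{equation}
Since $\alpha(1-\alpha)\int_0^\infty\gamma^{-\alpha-1}(\gamma\lambda\wedge\mu)\,d\gamma=\lambda^\alpha\mu^{1-\alpha}$, the first of these implies
\begin{equation}\label{eq:J}
Q_{\alpha,1}(A\|B)\le2J_\alpha(A,B),\qquad
J_\alpha(A,B)\coloneqq\alpha(1-\alpha)\int_0^\infty\gamma^{-\alpha-1}\se_\gamma(A,B)\,d\gamma.
\end{equation}

\subsection{Partially Measured Divergences}

Let $\cI_m$ be the set of channels of the form $\cN(\cdot)=\sum_x\ket x\!\bra x\otimes\cN_x(\cdot)$, where $x$ ranges over a finite set and each $\cN_x$ is completely positive with output space $\CC^m$. Thus $\cI_1$ consists of the measurements and $\cI_2$ of the qubit instruments. Operators $K_x\colon\HH_d\to\CC^m$ with $\sum_xK_x^\dag K_x=I$ define an element of $\cI_m$ through $\cN_x(\cdot)=K_x(\cdot)K_x^\dag$.

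\begin{definition}[Loss and partially measured divergence]
The loss $\Lambda(\cN;\rho,\sigma)$ is the infimum of the numbers $\Lambda\ge1$ such that $\se_\gamma(\cN(\rho),\cN(\sigma))\le\Lambda\,\se_\gamma(\rho,\sigma)$ for all $\gamma>0$. For $(\alpha,z)\in\cA$, we set
\[
\sD^{(m)}_{\alpha,z}(\rho\|\sigma)\coloneqq\sup_{\cN\in\cI_m}\sD_{\alpha,z}(\cN(\rho)\|\cN(\sigma)).
\]
\end{definition}

For $m=1$, this is the measured R\'enyi divergence of order $\alpha$, whatever the value of $z$.

\subsection{Reduction of Tensor Powers}\label{sec:schur}

By Schur--Weyl duality, every tensor power $\rho^{\otimes n}$ is block diagonal and is maximally mixed on the permutation factor of each block. Discarding these factors is a channel, and appending maximally mixed states reverses it; see~\cite[Section~4]{SGW}. Let $\rho_n$ and $\sigma_n$ be the images of $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. They act on a space of dimension $\bar d$, and every additive divergence satisfies
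\begin{equation}\label{eq:schur}
\DD(\rho_n\|\sigma_n)=n\,\DD(\rho\|\sigma),\qquad\text{where}\quad 2\le\bar d\le(n+1)^{d^2}.
\end{equation}
Each positive eigenvalue of $\sigma_n$ is a positive integer multiple of an eigenvalue of $\sigma^{\otimes n}$. It is therefore at least $\mu_*^n$, where $\mu_*$ is the least positive eigenvalue of $\sigma$.

\section{Performance Guarantees for Qubit Instruments}\label{sec:compress}

\subsection{Bayes Errors}

Our first result is a one-shot statement about an arbitrary pair of states.

\begin{theorem}[Compression to one qubit]\label{thm:compress}
For all states $\rho,\sigma$ on $\HH_d$, there is a qubit instrument $\cN$ such that
\[
\se_\gamma(\cN(\rho),\cN(\sigma))\le(16d)^3\,\se_\gamma(\rho,\sigma)\qquad\text{for all }\gamma>0.
\]
If $(\rho,\sigma)\in\cS_d(b)$, there is also a qubit instrument for which this holds with $(16L_b)^3$ in place of $(16d)^3$.
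\end{theorem}

The proof is in Sections~\ref{sec:flag} and~\ref{sec:proofcompress}. As $\gamma$ grows, the subspace on which a good test must favor $\rho$ increases, and the subspace on which it must favor $\sigma$ decreases. The two are nearly orthogonal for each $\gamma$. If they were exactly orthogonal, a measurement could record the value of $\gamma$ at which the decision changes. We show that their overlaps enter a resolution of the identity only through terms that couple two such values. Each of these terms can be stored as the angle between two qubit vectors.

The next proposition shows that the qubit cannot be dropped, and that some polynomial loss is unavoidable.

\begin{prop}[Lower bounds on the loss]\label{prop:lower}
\leavevmode
\begin{enumerate}[(i)]
\item For every $b\ge2$, there is a pair $(\rho,\sigma)\in\cS_2(b)$ such that every measurement $\cN\in\cI_1$ satisfies
\[
\Lambda(\cN;\rho,\sigma)\ge\frac{b^{1/4}}{512\,(2+\log b)}.
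\]
\item For every integer $L\ge1$, there is a pair $(\rho,\sigma)\in\cS_{2L}(256^{L+1})$ such that $\Lambda(\cN;\rho,\sigma)\ge2^{-12}L/m$ for all $m\ge1$ and all $\cN\in\cI_m$.
\end{enumerate}
\end{prop}

See Appendix~\ref{app:lower} for the proof.

\subsection{R\'enyi Divergences}

A polynomial loss has no effect on rates. This leads to the following counterpart of the Hiai--Petz theorem.

\begin{theorem}[Regularization with one unmeasured qubit]\label{thm:reg}
For every $(\alpha,z)\in\cA$ and all states $\rho,\sigma$ on $\HH_d$,
\[
\lim_{n\to\infty}\frac1n\,\sD^{(2)}_{\alpha,z}(\rho^{\otimes n}\|\sigma^{\otimes n})=\sD_{\alpha,z}(\rho\|\sigma).
\]
\end{theorem}

The theorem is proved in Section~\ref{sec:proofreg}. For $z=\alpha\vee(1-\alpha)$ it already holds without the qubit~\cite{HP,MO,HT}, and for $\alpha>1$ it has a short proof, because it suffices to keep the largest term of $Q_{\alpha,z}$. The main case is $\alpha<1$, where the contribution of every outcome must be kept small.

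On $\cS_d(b)$, Theorem~\ref{thm:compress} also gives a rate of convergence that does not depend on the dimension.

\begin{cor}[Dimension-free rate for Petz divergences]\label{cor:petz}
Let $(\rho,\sigma)\in\cS_d(b)$ and $n\ge1$. There is a qubit instrument $\cN$ on $n$ copies such that, for all $\alpha\in(0,1)$,
\[
0\le\sD_{\alpha,1}(\rho\|\sigma)-\frac1n\sD_{\alpha,1}\big(\cN(\rho^{\otimes n})\big\|\cN(\sigma^{\otimes n})\big)\le\frac{4\log(8nL_b)}{(1-\alpha)\,n}.
\]
\end{cor}

The proof is in Section~\ref{sec:proofcor}. For a QNE, this concerns the approximation error. An unrestricted circuit on blocks of $n$ copies, followed by a measurement of all but one output qubit, can retain the Petz divergence to a given accuracy with $n$ independent of $d$.

\begin{remark}[Choosing the test after compression]
Applied to $(\rho_n,\sigma_n)$, Theorem~\ref{thm:compress} compresses $n$ copies of any two states to classical data and one qubit, with a loss polynomial in $n$. Every optimal Bayes error exponent, including those for exponentially skewed priors, remains available afterwards. For a noncommuting pair in $\cS_d(b)$, every measurement on $n$ copies has exponentially large loss. This follows from~\eqref{eq:transfer} below and the strict inequality in~\cite[Remark~III.12]{MH}.
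\end{remark}

\section{Characterization of R\'enyi Divergences by Qubits}\label{sec:unique}

Commuting states leave a continuum of choices for an additive divergence of a given order, as the parameter $z$ shows. For the $\alpha$-$z$ family, no freedom remains once the values on qubits are fixed.

\begin{theorem}[Qubits determine the $\alpha$-$z$ divergences]\label{thm:unique}
Let $(\alpha,z)\in\cA$, and let $\DD$ be an additive divergence such that
\begin{equation}\label{eq:agree}
\DD(\rho\|\sigma)=\sD_{\alpha,z}(\rho\|\sigma)\qquad\text{for all states }\rho,\sigma\text{ on }\CC^2.
\end{equation}
Then $\DD(\rho\|\sigma)=\sD_{\alpha,z}(\rho\|\sigma)$ for all states in every finite dimension.
\end{theorem}

Condition~\eqref{eq:agree} is imposed on pure as well as mixed states. We assume neither continuity nor a rule for direct sums. The inequality $\DD\ge\sD_{\alpha,z}$ is proved together with Theorem~\ref{thm:reg} in Section~\ref{sec:proofreg}, where the output of a qubit instrument is converted into a tensor product of qubit pairs. The reverse inequality is proved in Section~\ref{sec:proofunique}, where $(\rho_n,\sigma_n)$ is prepared from such a product. Since $\DD$ need not be continuous, both conversions have to be exact.

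\begin{remark}[Not every additive divergence is determined by qubits]\label{rem:transpose}
If $\DD$ is an additive divergence, then so is $(\rho,\sigma)\mapsto\DD(\rho^{\mathsf T}\|\sigma^{\mathsf T})$. The two agree on qubits, because any two qubit states are real in a common basis. Additive R\'enyi divergences that change under transposition are exhibited in~\cite{Char}. The conclusion of Theorem~\ref{thm:unique} thus fails for some additive divergences.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{A Qubit Instrument from Two Chains of Subspaces}\label{sec:flag}

All three theorems rest on the following lemma, which involves no states.

\begin{lemma}[Two nearly orthogonal chains]\label{lem:flag}
Let $0=V_0\subseteq\dots\subseteq V_N=\HH_d$ and $\HH_d=W_0\supseteq\dots\supseteq W_N=0$ be subspaces with
\[
c_{kl}\coloneqq\norm{\Pi_{V_k}\Pi_{W_{l-1}}}\le\frac1{4N}\qquad(1\le k<l\le N).
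\]
Put $F_k\coloneqq V_{k-1}^\perp\cap W_k^\perp$. There is a qubit instrument with at most $N^2d$ outcomes, given by operators
\[
K_x=\ket{\eta_x}\!\bra{f_x}+\ket{\zeta_x}\!\bra{g_x}
\]
with unit vectors $\eta_x,\zeta_x\in\CC^2$, and there are labels $1\le k(x)\le l(x)\le N$, such that:
\begin{enumerate}[(a)]
\item $f_x\in F_{k(x)}$ and $g_x\in F_{l(x)}$, and $g_x=0$ if $k(x)=l(x)$;
\item $0\le\langle\eta_x|\zeta_x\rangle\le4Nc_{k(x)l(x)}$ if $k(x)<l(x)$;
\item the operators $S_k\coloneqq\sum_{x:k(x)=k}[f_x]+\sum_{x:l(x)=k}[g_x]$ satisfy $\sum_kS_k\le2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $V_k\cap W_k=0$ for all $k$. This is clear for $k\in\{0,N\}$, and otherwise it follows from $c_{k,k+1}<1$. Let $p_k,q_k,r_k$ be the idempotents associated with the direct sum
\[
\HH_d=V_k\oplus W_k\oplus(V_k+W_k)^\perp.
\]
In general $p_k$ and $q_k$ are not Hermitian. We have $p_0=r_0=r_N=0$ and $p_N=I$. For $1\le k\le N$, define
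\[
u_k\coloneqq p_k-p_{k-1},\qquad w_k\coloneqq q_{k-1}-q_k.
\]
The range of $u_k$ lies in $V_k$, and the range of $w_k$ lies in $W_{k-1}$. Both operators vanish on $V_{k-1}$ and on $W_k$, so the ranges of their adjoints lie in $F_k$.

We claim that
\begin{equation}\label{eq:identity}
I=\sum_{k=1}^NS'_k+\sum_{k<l}\big(u_k^\dag w_l+w_l^\dag u_k\big),\qquad S'_k\coloneqq\tfrac12\big(u_k^\dag u_k+w_k^\dag w_k\big).
\end{equation}
Fix a vector $v$. Comparing its decompositions at steps $k-1$ and $k$ gives
\begin{equation}\label{eq:step}
r_kv+u_kv=r_{k-1}v+w_kv.
\end{equation}
On each side, the two summands are orthogonal. Hence
\[
\norm{r_kv}^2-\norm{r_{k-1}v}^2=\norm{w_kv}^2-\norm{u_kv}^2.
\]
The vector $p_{k-1}v\in V_{k-1}$ is orthogonal to both $r_kv$ and $r_{k-1}v$, so~\eqref{eq:step} also gives $\langle p_{k-1}v|u_kv\rangle=\langle p_{k-1}v|w_kv\rangle$. It follows that
\[
\Big(\norm{p_kv}^2+\tfrac12\norm{r_kv}^2\Big)-\Big(\norm{p_{k-1}v}^2+\tfrac12\norm{r_{k-1}v}^2\Big)
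=\bra vS'_k\ket v+2\operatorname{Re}\langle p_{k-1}v|w_kv\rangle.
\]
Summing over $k$ and using $p_{k-1}=\sum_{j<k}u_j$ proves~\eqref{eq:identity}.

By the overlap assumption and the Cauchy--Schwarz inequality,
\[
2\sum_{k<l}\abs{\langle u_kv|w_lv\rangle}
\le\frac1{2N}\sum_k\norm{u_kv}\sum_l\norm{w_lv}
\le\frac14\sum_k\big(\norm{u_kv}^2+\norm{w_kv}^2\big)
=\frac12\sum_k\bra vS'_k\ket v.
\]
Together with~\eqref{eq:identity}, this gives $\sum_kS'_k\le2I$.

For each $k<l$, take a singular value decomposition $\Pi_{V_k}\Pi_{W_{l-1}}=\sum_j\epsilon_j\ket{y_j}\!\bra{y'_j}$. For each term, introduce an outcome $x$ with labels $(k,l)$ and
\[
f_x=\frac{u_k^\dag y_j}{\sqrt{4N}},\qquad g_x=\frac{w_l^\dag y'_j}{\sqrt{4N}},\qquad\langle\eta_x|\zeta_x\rangle=4N\epsilon_j\le1.
\]
Summing over these outcomes, we obtain
\[
\sum_xK_x^\dag K_x=\sum_x\big([f_x]+[g_x]\big)+u_k^\dag w_l+w_l^\dag u_k,\qquad
\sum_x[f_x]\le\frac{u_k^\dag u_k}{4N},\qquad\sum_x[g_x]\le\frac{w_l^\dag w_l}{4N}.
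\]
Each label occurs in fewer than $N$ pairs. The terms $[f_x]$ and $[g_x]$ attached so far to the label $k$ therefore sum to at most $S'_k$. The difference is positive semi-definite and supported on $F_k$. Write it as a sum of at most $d$ terms $[f_x]$ with $f_x\in F_k$, and add the corresponding outcomes with labels $(k,k)$ and $g_x=0$. Then $S_k=S'_k$, and~\eqref{eq:identity} states that $\sum_xK_x^\dag K_x=I$.
\end{proof}

For these operators and any $A\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:branch}
K_xAK_x^\dag\le2\bra{f_x}A\ket{f_x}\,[\eta_x]+2\bra{g_x}A\ket{g_x}\,[\zeta_x].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:compress}}\label{sec:proofcompress}

We abbreviate $\se_\gamma=\se_\gamma(\rho,\sigma)$. Both bounds in the theorem follow from the next lemma.

\begin{lemma}[Compression from dominating operators]\label{lem:cert}
Let $\rho,\sigma>0$ be states, and let $X,Z\ge I$ have at most $L$ distinct eigenvalues each. Suppose that for every $\gamma>0$ there is a test $T$ with
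\begin{equation}\label{eq:cert}
\gamma(I-T)\le\se_\gamma X,\qquad T\le\se_\gamma Z.
\end{equation}
Then there is a qubit instrument $\cN$, given by at most $4L^2d$ operators $K_x$, such that
\[
\Lambda(\cN;\rho,\sigma)\le2^{10}L^2\big(\Tr[\rho X]+\Tr[\sigma Z]\big).
\]
\end{lemma}

\begin{proof}
Set $\kappa=256L^2$. The function $\gamma/\se_\gamma$ is nondecreasing and the function $1/\se_\gamma$ is nonincreasing. Both are continuous, and both have range $[1,\infty)$ by~\eqref{eq:ends}, since a full-rank pair belongs to $\cS_d(b)$ for some $b$. Assign to each eigenvalue $s$ of $X$ a number $\gamma$ with $\gamma/\se_\gamma=\kappa s$. Assign to each eigenvalue $t$ of $Z$ a number $\gamma$ with $1/\se_\gamma=\kappa t$. List the assigned numbers as $\gamma_1<\dots<\gamma_N$, where $N\le2L$, and put
\[
s_k\coloneqq\frac{\gamma_k}{\kappa\,\se_{\gamma_k}},\qquad t_k\coloneqq\frac1{\kappa\,\se_{\gamma_k}}.
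\]
Then $(s_k)$ is nondecreasing and $(t_k)$ is nonincreasing. For $0\le k\le N$, let $V_k$ be the sum of the eigenspaces of $X$ assigned to $\gamma_1,\dots,\gamma_k$, and let $W_k$ be the sum of the eigenspaces of $Z$ assigned to $\gamma_{k+1},\dots,\gamma_N$. Thus
\[
X=\sum_ks_k(\Pi_{V_k}-\Pi_{V_{k-1}}),\qquad Z=\sum_kt_k(\Pi_{W_{k-1}}-\Pi_{W_k}).
\]

Let $k<l$ and $\gamma>0$, and take $T$ as in~\eqref{eq:cert}. Since $T^2\le T$ and $(I-T)^2\le I-T$,
\[
c_{kl}\le\norm{\Pi_{V_k}(I-T)}+\norm{T\Pi_{W_{l-1}}}\le\sqrt{\se_\gamma s_k/\gamma}+\sqrt{\se_\gamma t_l}.
\]
As $64N^2\le\kappa$, this yields
\begin{equation}\label{eq:overlap}
(4Nc_{kl})^2\le\kappa\,\se_\gamma\big((s_k/\gamma)\vee t_l\big).
\end{equation}
At $\gamma=\gamma_k$, the right-hand side equals $1$. Hence Lemma~\ref{lem:flag} applies. Let $\cN$ be the resulting instrument.

By (a) and (c), we have $\sum_{k\ge j}S_k\le2(I-\Pi_{V_{j-1}})$ and $\sum_{k\le j}S_k\le2(I-\Pi_{W_j})$. Multiply these inequalities by $s_j-s_{j-1}$ and $t_j-t_{j+1}$, respectively, where $s_0=t_{N+1}=0$, and sum over $j$. The result is
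\begin{equation}\label{eq:abel}
\sum_ks_kS_k\le2X,\qquad\sum_kt_kS_k\le2Z.
\end{equation}

Now fix $\gamma>0$. By monotonicity,
\begin{equation}\label{eq:sides}
1\le\kappa\,\se_\gamma t_j\ \text{ if }\gamma_j\le\gamma,\qquad
\gamma\le\kappa\,\se_\gamma s_j\ \text{ if }\gamma_j>\gamma.
\end{equation}
Consider an outcome $x$ with labels $(k,l)$. Write $\rho_f=\bra{f_x}\rho\ket{f_x}$, and define $\rho_g,\sigma_f,\sigma_g$ in the same way. We claim that
\begin{equation}\label{eq:outcome}
\se_\gamma(K_x\rho K_x^\dag,K_x\sigma K_x^\dag)\le2\kappa\,\se_\gamma\,\big(s_k\rho_f+s_l\rho_g+t_k\sigma_f+t_l\sigma_g\big).
\end{equation}
We bound the cost of a qubit test by means of~\eqref{eq:branch}. If $\gamma_l\le\gamma$, the test $I$ costs at most $2(\sigma_f+\sigma_g)$. If $\gamma<\gamma_k$, the test $0$ costs at most $2\gamma(\rho_f+\rho_g)$. In both cases,~\eqref{eq:sides} gives~\eqref{eq:outcome}. In the remaining case, $\gamma_k\le\gamma<\gamma_l$. With $\theta=\langle\eta_x|\zeta_x\rangle$, the tests $I-[\zeta_x]$ and $[\eta_x]$ cost at most
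\[
2\big(\gamma\rho_g+\sigma_f+\gamma\theta^2\rho_f\big)\qquad\text{and}\qquad2\big(\gamma\rho_g+\sigma_f+\theta^2\sigma_g\big),
\]
respectively. By (b) and~\eqref{eq:overlap}, either $\gamma\theta^2\le\kappa\se_\gamma s_k$ or $\theta^2\le\kappa\se_\gamma t_l$. Choosing the corresponding test and using~\eqref{eq:sides} proves~\eqref{eq:outcome}.

Summing~\eqref{eq:outcome} over $x$ and applying~\eqref{eq:abel}, we conclude that
\[
\se_\gamma(\cN(\rho),\cN(\sigma))\le4\kappa\,\se_\gamma\big(\Tr[\rho X]+\Tr[\sigma Z]\big).\qedhere
\]
\end{proof}

\noindent\emph{The bound in terms of $d$.}
First let $\rho,\sigma>0$, and take $X=\rho^{-1}$ and $Z=\sigma^{-1}$. If $T$ is an optimal test for $\gamma$, then the positive operators $\gamma\rho^{1/2}(I-T)\rho^{1/2}$ and $\sigma^{1/2}T\sigma^{1/2}$ have trace at most $\se_\gamma$. They are therefore bounded by $\se_\gamma I$, which is~\eqref{eq:cert}. Lemma~\ref{lem:cert} with $L=d$ gives loss at most $2^{11}d^3$.

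For general states, approximate by full-rank pairs. The families of $4d^3$ operators $K_x\colon\HH_d\to\CC^2$ with $\sum_xK_x^\dag K_x=I$ form a compact set. Along a convergent subsequence, the inequality passes to the limit for each $\gamma$.

\medskip
\noindent\emph{The bound in terms of $b$.}
Let $\ell=\lceil\log_2b\rceil$, so that $L_b=2\ell+1$. For $\abs j\le\ell$, let $T_j$ be an optimal test for $\gamma=2^j$. By~\eqref{eq:ends}, we may take $T_{-\ell}=0$ and $T_\ell=I$. Define
\[
X_0\coloneqq\sum_{\abs j\le\ell}\frac{2^j(I-T_j)}{\se_{2^j}},\qquad Z_0\coloneqq\sum_{\abs j\le\ell}\frac{T_j}{\se_{2^j}}.
\]
Then $\Tr[\rho X_0]+\Tr[\sigma Z_0]=L_b$. The terms $j=\mp\ell$ show that $X_0,Z_0\ge I$. By~\eqref{eq:ends}, each summand has norm at most $2^\ell$, so both spectra lie in $[1,2^{2\ell+1})$. Obtain $X$ and $Z$ by replacing each eigenvalue in $[2^i,2^{i+1})$ by $2^{i+2}$. They have at most $L_b$ distinct eigenvalues each, and
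\[
2X_0\le X\le4X_0,\qquad2Z_0\le Z\le4Z_0.
\]
If $2^j\le\gamma<2^{j+1}$ with $-\ell\le j<\ell$, then $T_j$ satisfies~\eqref{eq:cert}, because $\se_\gamma\ge\se_{2^j}$. For $\gamma<2^{-\ell}$ the test $0$ satisfies it, and for $\gamma\ge2^\ell$ the test $I$ does. Lemma~\ref{lem:cert} gives loss at most $2^{12}L_b^3$. \qed

\subsection{Proof of Corollary~\ref{cor:petz}}\label{sec:proofcor}

Let $(\rho,\sigma)\in\cS_d(b)$, $\alpha\in(0,1)$, and $Q=Q_{\alpha,1}(\rho\|\sigma)$. By~\eqref{eq:ends} and~\eqref{eq:NSA} at $\gamma=b^{\mp1}$, we have $b^{\alpha-1}\le Q$ and $b^{-\alpha}\le Q$. Splitting the integral in~\eqref{eq:J} at $b^{-1}$ and $b$ gives
\[
J_\alpha(\rho,\sigma)\le\alpha(1-\alpha)\Big(\frac{b^{\alpha-1}}{1-\alpha}+2Q\log b+\frac{b^{-\alpha}}\alpha\Big)\le\Big(1+\frac12\log b\Big)Q.
\]
Hence, for every channel $\cN$,
\begin{equation}\label{eq:transfer}
Q_{\alpha,1}(\cN(\rho)\|\cN(\sigma))\le(2+\log b)\,\Lambda(\cN;\rho,\sigma)\,Q_{\alpha,1}(\rho\|\sigma).
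\end{equation}
For the second instrument in Theorem~\ref{thm:compress}, the factor on the right is at most $L_b(16L_b)^3=(8L_b)^4$. Apply this to $(\rho^{\otimes n},\sigma^{\otimes n})\in\cS_{d^n}(b^n)$, use $L_{b^n}\le nL_b$, and take logarithms. This proves the upper bound. The lower bound is data processing. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:proofreg}

We prove a statement that also yields one half of Theorem~\ref{thm:unique}.

\begin{prop}[Distillation of qubit pairs]\label{prop:distill}
Let $(\alpha,z)\in\cA$, and let $\DD$ be an additive divergence satisfying~\eqref{eq:agree}. For all states $\rho,\sigma$ on $\HH_d$,
\[
\liminf_{n\to\infty}\frac1n\sup_{\cN\in\cI_2}\DD\big(\cN(\rho^{\otimes n})\big\|\cN(\sigma^{\otimes n})\big)\ge\sD_{\alpha,z}(\rho\|\sigma).
\]
\end{prop}

Theorem~\ref{thm:reg} follows by taking $\DD=\sD_{\alpha,z}$, since the opposite inequality holds by data processing and additivity. We need two lemmas. The first allows operator inequalities to be used in place of equalities between states.

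\begin{lemma}[Change of state]\label{lem:slack}
Let $\DD$ be as in Proposition~\ref{prop:distill}, let $\rho,\rho',\sigma,\sigma'$ be states, and let $C\ge1$.
\begin{enumerate}[(i)]
\item If $\sigma\le C\sigma'$, then $\DD(\rho\|\sigma')\le\DD(\rho\|\sigma)+\log C$.
\item If $\alpha<1$ and $\rho\le C\rho'$, then $\DD(\rho'\|\sigma)\le\DD(\rho\|\sigma)+\frac\alpha{1-\alpha}\log C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $C>1$. Write $\pi_t=\diag(t,1-t)$. Consider the channel that measures an appended qubit, keeps the system on the first outcome, and prepares $(C\sigma'-\sigma)/(C-1)$ on the second. It maps $(\rho\otimes\pi_1,\sigma\otimes\pi_{1/C})$ to $(\rho,\sigma')$. By~\eqref{eq:agree}, $\DD(\pi_1\|\pi_{1/C})=\log C$, which proves (i). For (ii), exchange the roles of the two arguments and use $\DD(\pi_{1/C}\|\pi_1)=\frac\alpha{1-\alpha}\log C$.
\end{proof}

The second lemma provides a single qubit pair into which all pairs can be distilled. For $(\alpha,z)\in\cA$ with $\alpha<1$, and for $\delta\in(0,1)$, choose unit vectors $v_0,v_1\in\CC^2$ and define $\tau,\omega$ by
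\begin{equation}\label{eq:unit}
\langle v_0|v_1\rangle=\delta^{\frac1{2z}},\qquad
\tau\coloneqq[v_0]+\delta^{\frac1\alpha}[v_1],\qquad
\omega\coloneqq\delta^{\frac1{1-\alpha}}[v_0]+[v_1].
\end{equation}

\begin{lemma}[A standard qubit pair]\label{lem:stair}
The pair~\eqref{eq:unit} satisfies $Q_{\alpha,z}(\hat\tau\|\hat\omega)\le4\cdot64^z\,\delta$. Moreover, let $N\ge2$, and let $\rho,\sigma$ be states on $\HH_d$ with
\[
Q_{\alpha,z}(\rho\|\sigma)\le(4N)^{-2z}\delta^{N+1}.
\]
Then there are a qubit instrument $\cN$ and a channel $\Phi$ such that
\[
\Phi(\cN(\rho))\le2^{N+1}d\;\hat\tau^{\otimes(N-1)},\qquad
\Phi(\cN(\sigma))\le2^{N+1}d\;\hat\omega^{\otimes(N-1)}.
\]
\end{lemma}

\begin{proof}
The larger eigenvalues of $\tau$ and $\omega$ lie in $[1,2]$. The smaller ones are at most $\delta^{1/\alpha}$ and $\delta^{1/(1-\alpha)}$, respectively. The overlap of the two leading eigenvectors is at most $\norm{\tau\omega}$. Since $2z\ge\alpha\vee(1-\alpha)$, each of the four terms in the expansion of $\tau\omega$ has norm at most $\delta^{1/(2z)}$. Thus $\Gamma_{\alpha,z}(\tau\|\omega)\le2\cdot16^z\delta$. The first claim follows from~\eqref{eq:entry} and $\Tr\tau,\Tr\omega\ge1$.

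For $0\le k<N$, let $V_k$ be spanned by the eigenvectors of $\rho$ with eigenvalue greater than $\delta^{k/\alpha}$. For $0<k\le N$, let $W_k$ be spanned by the eigenvectors of $\sigma$ with eigenvalue greater than $\delta^{(N-k)/(1-\alpha)}$. Put $V_N=W_0=\HH_d$, and note that $V_0=W_N=0$. For $1\le k<l\le N$, the middle inequality in~\eqref{eq:entry} gives
\[
c_{kl}^{2z}\le\delta^{-k}\,\delta^{-(N-l+1)}\,Q_{\alpha,z}(\rho\|\sigma)\le(4N)^{-2z}\delta^{l-k}.
\]
So Lemma~\ref{lem:flag} applies, and it yields an instrument $\cN$ with $\langle\eta_x|\zeta_x\rangle\le\delta^{(l-k)/(2z)}$ for outcomes with labels $k<l$.

Let $\chi_k\coloneqq v_1^{\otimes(k-1)}\otimes v_0^{\otimes(N-k)}$, so that $\langle\chi_k|\chi_l\rangle=\delta^{(l-k)/(2z)}$ for $k<l$. For an outcome $x$ with labels $k<l$, choose unit vectors $y,y'$ with $\langle y|y'\rangle=\langle\eta_x|\zeta_x\rangle/\langle\chi_k|\chi_l\rangle$. Then $\eta_x\mapsto\chi_k\otimes y$ and $\zeta_x\mapsto\chi_l\otimes y'$ define an isometry. On this outcome, $\Phi$ applies the isometry and discards the last factor. On an outcome with labels $(k,k)$, it prepares $\chi_k$. By~\eqref{eq:branch},
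\[
\Phi(\cN(\rho))\le2\sum_k\Tr[\rho S_k]\,[\chi_k]\le4d\sum_k\delta^{\frac{k-1}\alpha}[\chi_k]\le4d\,\tau^{\otimes(N-1)}.
\]
The second inequality holds because $S_k\le2I$ is supported on $V_{k-1}^\perp$. The third follows by expanding the tensor power. In the same way, $S_k$ is supported on $W_k^\perp$, and so
\[
\Phi(\cN(\sigma))\le4d\sum_k\delta^{\frac{N-k}{1-\alpha}}[\chi_k]\le4d\,\omega^{\otimes(N-1)}.
\]
It remains to use $\tau\le2\hat\tau$ and $\omega\le2\hat\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distill}]
A qubit instrument applied after the reduction of Section~\ref{sec:schur} is a qubit instrument on $n$ copies. Implied constants below do not depend on $n$.

\medskip
\noindent\emph{Case $\alpha<1$.}
We may assume that $\sD_{\alpha,z}(\rho\|\sigma)>0$. Fix a finite $\xi$ with $0<\xi\le(1-\alpha)\sD_{\alpha,z}(\rho\|\sigma)$, and set
\[
\delta=e^{-\sqrt n},\qquad N=\lfloor\xi\sqrt n\rfloor-2.
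\]
For large $n$, we have $N\ge2$ and
\[
Q_{\alpha,z}(\rho_n\|\sigma_n)\le e^{-n\xi}\le e^{-\sqrt n}\delta^{N+1}\le(4N)^{-2z}\delta^{N+1}.
\]
Apply Lemma~\ref{lem:stair} to $(\rho_n,\sigma_n)$. Data processing, both parts of Lemma~\ref{lem:slack}, additivity, and~\eqref{eq:agree} give
\begin{align*}
(1-\alpha)\,\DD(\cN(\rho_n)\|\cN(\sigma_n))
&\ge(N-1)(1-\alpha)\,\sD_{\alpha,z}(\hat\tau\|\hat\omega)-\log(2^{N+1}\bar d)\\
&\ge(N-1)\big(\sqrt n-\log(4\cdot64^z)\big)-\log(2^{N+1}\bar d)\\
&=n\xi-O(\sqrt n).
\end{align*}
Taking the supremum over $\xi$ proves the claim.

\medskip
If $\alpha\ge1$ and $\supp\rho\not\subseteq\supp\sigma$, then measuring the support projection of $\sigma$ produces a qubit pair of infinite divergence. In the two remaining cases, we therefore assume that $\supp\rho\subseteq\supp\sigma$.

\medskip
\noindent\emph{Case $\alpha=1$.}
Let $\xi<\sD_{1,1}(\rho\|\sigma)$. The direct part of the quantum Stein lemma~\cite{HP} provides tests $T_n$ with $\Tr[\rho^{\otimes n}T_n]\to1$ and $\Tr[\sigma^{\otimes n}T_n]\le e^{-n\xi}$ for large $n$. The outcome distributions form a diagonal qubit pair whose relative entropy is at least $n\xi\Tr[\rho^{\otimes n}T_n]-\log2$. The claim follows from~\eqref{eq:agree}.

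\medskip
\noindent\emph{Case $\alpha>1$.}
Let $(\lambda,\psi)$ and $(\mu,\varphi)$ be eigenpairs of $\rho_n$ and $\sigma_n$ that attain $\Gamma_{\alpha,z}(\rho_n\|\sigma_n)$. Let $\Pi$ project onto a two-dimensional subspace containing $\psi$ and $\varphi$, which we identify with $\CC^2$. Put $p=\Tr[\Pi\rho_n]$ and $\varrho=\Pi\rho_n\Pi/p$, and define
\[
\cN(A)\coloneqq\ket0\!\bra0\otimes\Pi A\Pi+\Tr[(I-\Pi)A]\,\ket1\!\bra1\otimes\varrho.
\]
Then $\cN(\rho_n)=\pi_p\otimes\varrho$ has the eigenvector $\ket0\otimes\psi$ with eigenvalue $\lambda$. The state $\cN(\sigma_n)$ has the eigenvector $\ket0\otimes\varphi$ with eigenvalue $\mu\le1$. Consequently
\[
\cN(\sigma_n)\le B\coloneqq\mu^{-1}\diag(\mu,1)\otimes\big(\mu[\varphi]+\Pi-[\varphi]\big),
\]
because $B$ has the same eigenpair and its other eigenvalues are at least $1$. Both $\pi_p\otimes\varrho$ and $\hat B$ are products of two qubit states. Lemma~\ref{lem:slack}(i), additivity, and~\eqref{eq:agree} give
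\[
\DD(\cN(\rho_n)\|\cN(\sigma_n))\ge\sD_{\alpha,z}(\pi_p\otimes\varrho\|\hat B)-\log\Tr B=\frac{\log Q_{\alpha,z}(\pi_p\otimes\varrho\|B)}{\alpha-1}.
\]
By~\eqref{eq:entry}, $Q_{\alpha,z}(\pi_p\otimes\varrho\|B)\ge\Gamma_{\alpha,z}(\rho_n\|\sigma_n)\ge\bar d^{-1-2z}Q_{\alpha,z}(\rho_n\|\sigma_n)$. The right-hand side is thus at least $n\sD_{\alpha,z}(\rho\|\sigma)-O(\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{sec:proofunique}

Proposition~\ref{prop:distill}, data processing, and additivity give $\DD\ge\sD_{\alpha,z}$. For the reverse inequality, we may assume that $\sD_{\alpha,z}(\rho\|\sigma)<\infty$. Write
\[
\rho_n=\sum_i\lambda_i[\psi_i],\qquad\sigma_n=\sum_j\mu_j[\varphi_j],
\]
listing only positive eigenvalues.

\medskip
\noindent\emph{Case $\alpha<1$.}
Choose $i,j$ attaining $\Gamma_{\alpha,z}(\rho_n\|\sigma_n)$. The pair $([\psi_i],[\varphi_j])$ is an isometric image of a pure qubit pair, so
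\[
\DD([\psi_i]\|[\varphi_j])\le\frac{2z}{\alpha-1}\log\abs{\langle\psi_i|\varphi_j\rangle}.
\]
Since $[\psi_i]\le\rho_n/\lambda_i$ and $[\varphi_j]\le\sigma_n/\mu_j$, Lemma~\ref{lem:slack},~\eqref{eq:entry}, and~\eqref{eq:schur} yield
\[
n\DD(\rho\|\sigma)\le\frac{\log\Gamma_{\alpha,z}(\rho_n\|\sigma_n)}{\alpha-1}\le n\sD_{\alpha,z}(\rho\|\sigma)+O(\log n).
\]
Divide by $n$ and let $n\to\infty$.

\medskip
\noindent\emph{Case $\alpha>1$.}
We use one group of qubits to select an eigenvector of $\rho_n$ and a second group to prepare it. Both steps rely on the following coupling.

\begin{lemma}[Coupling with independent bits]\label{lem:couple}
Let $t\in(0,1)$ and $s>0$. Let $\mathbf x\in\{0,1\}^M$ have independent entries, each equal to $1$ with probability $t$, and let $\abs{\mathbf x}$ be its Hamming weight. Let $Y$ be a positive random variable on a finite probability space, with $\EE[Y^{-s}]=1$ and $Y^s\ge t^{M+1}$. Then the two probability spaces can be coupled so that $t^{(\abs{\mathbf x}+1)/s}\le Y$ almost surely.
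\end{lemma}

\begin{proof}
Let $U$ be the least integer $k\ge0$ with $t^{k+1}\le Y^s$. Then $U\le M$. For $1\le k\le M$, Markov's inequality gives
\[
\PP(U\ge k)=\PP(Y^s<t^k)\le t^k\le\PP(\abs{\mathbf x}\ge k).
\]
Hence $U$ and $\abs{\mathbf x}$ can be coupled with $U\le\abs{\mathbf x}$. Extend this coupling to the two spaces by sampling conditionally on $U$ and on $\abs{\mathbf x}$.
\end{proof}

Set $r=(\alpha-1)/z$ and
\[
h_i\coloneqq\Big(\sum_j\abs{\langle\varphi_j|\psi_i\rangle}^2\mu_j^{-r}\Big)^{1/r},\qquad
H\coloneqq\Big(\sum_i\lambda_i^\alpha h_i^{\alpha-1}\Big)^{1/(\alpha-1)}.
\]
We have $H^{\alpha-1}\le\bar d^{1+z}\Gamma_{\alpha,z}(\rho_n\|\sigma_n)$, and therefore
\begin{equation}\label{eq:H}
\log H\le n\sD_{\alpha,z}(\rho\|\sigma)+O(\log n).
\end{equation}
Because $\supp\rho_n\subseteq\supp\sigma_n$, the numbers $\abs{\langle\varphi_j|\psi_i\rangle}^2$ form a probability distribution in $j$. It follows that $1\le h_i\le\mu_*^{-n}$ and $H\ge1/\bar d$. Thus all the numbers $H/(\lambda_ih_i)$ and $h_i\mu_j$ are at least $\mu_*^n/\bar d$. Put $t=e^{-\sqrt n}$, and choose $M=O(\sqrt n)$ such that $(\mu_*^n/\bar d)^s\ge t^{M+1}$ for both $s=\alpha-1$ and $s=r$. Let $p(\mathbf x)$ be the law of the bits in Lemma~\ref{lem:couple}, and define
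\begin{align*}
A_1&\coloneqq\diag(1-t,t),&B_1&\coloneqq\diag\big(1-t,\,t^{\alpha/(\alpha-1)}\big),\\
A_2&\coloneqq[\phi],\quad\phi\coloneqq\sqrt{1-t}\,\ket0+\sqrt t\,\ket1,&B_2&\coloneqq\diag\big(1,\,t^{1/r}\big).
\end{align*}
Here $\Tr B_1\in[\frac12,1]$ and $\Tr B_2\in[1,2]$. Also $Q_{\alpha,z}(A_1\|B_1)=2-t$ and $Q_{\alpha,z}(A_2\|B_2)=(2-t)^z$. Hence
\begin{equation}\label{eq:cheap}
\sD_{\alpha,z}(A_1\|\hat B_1)+\sD_{\alpha,z}(A_2\|\hat B_2)=O(1).
\end{equation}

For the selection step, draw $i$ with probability $\lambda_i$, and apply Lemma~\ref{lem:couple} with $Y=H/(\lambda_ih_i)$ and $s=\alpha-1$. The conditional law of $i$ given $\mathbf x$ is a classical channel. It maps $A_1^{\otimes M}$ to $(\lambda_i)_i$. The diagonal entries of $B_1^{\otimes M}$ are $p(\mathbf x)t^{\abs{\mathbf x}/(\alpha-1)}$. By the coupling inequality, the $i$-th entry of its image is at most
\begin{equation}\label{eq:select}
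t^{-1/(\alpha-1)}H/h_i.
\end{equation}

For the preparation step, fix $i$ and draw $j$ with probability $\abs{\langle\varphi_j|\psi_i\rangle}^2$. Apply Lemma~\ref{lem:couple} with $Y=h_i\mu_j$ and $s=r$, and let $\nu_i(\mathbf x,j)$ be the joint law. Omitting indices $j$ of probability zero, define
\[
R_i\coloneqq\sum_{\mathbf x,j}\frac{\nu_i(\mathbf x,j)}{\sqrt{p(\mathbf x)}\,\langle\psi_i|\varphi_j\rangle}\,\ket{\varphi_j}\!\bra{\mathbf x}.
\]
Then $R_i\phi^{\otimes M}=\psi_i$. For any vector $v$, the Cauchy--Schwarz inequality gives
\[
\abs{\bra vR_i\ket{\mathbf x}}^2\le\sum_j\nu_i(\mathbf x,j)\frac{\abs{\langle v|\varphi_j\rangle}^2}{\abs{\langle\psi_i|\varphi_j\rangle}^2}.
\]
Summing over $\mathbf x$ shows that $\norm{R_i}\le1$. Summing with the weights $t^{\abs{\mathbf x}/r}$, which are at most $t^{-1/r}h_i\mu_j$ on the support of $\nu_i$, shows that
\begin{equation}\label{eq:prepare}
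R_iB_2^{\otimes M}R_i^\dag\le t^{-1/r}h_i\,\sigma_n.
\end{equation}

Let $\Phi$ be the channel that obtains $i$ from the first $M$ qubits and then applies
\[
A\longmapsto R_iAR_i^\dag+\Tr[(I-R_i^\dag R_i)A]\,\sigma_n
\]
to the other $M$ qubits. We have $\Phi(A_1^{\otimes M}\otimes A_2^{\otimes M})=\rho_n$. By~\eqref{eq:select} and~\eqref{eq:prepare},
\[
\Phi\big(\hat B_1^{\otimes M}\otimes\hat B_2^{\otimes M}\big)\le C\sigma_n,\qquad
C\coloneqq1+2^M\,\bar d\,H\,t^{-1/(\alpha-1)-1/r}.
\]
By~\eqref{eq:H}, $\log C\le n\sD_{\alpha,z}(\rho\|\sigma)+O(\sqrt n)$. Lemma~\ref{lem:slack}(i), data processing, and additivity now give
\begin{equation}\label{eq:final}
n\DD(\rho\|\sigma)\le M\big(\DD(A_1\|\hat B_1)+\DD(A_2\|\hat B_2)\big)+\log C\le n\sD_{\alpha,z}(\rho\|\sigma)+O(\sqrt n),
\end{equation}
where the last step uses~\eqref{eq:agree} and~\eqref{eq:cheap}. Divide by $n$ and let $n\to\infty$.

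\medskip
\noindent\emph{Case $\alpha=1$.}
Run the preceding construction with the parameters $(\alpha',1)$, where $1<\alpha'\le2$. Lemma~\ref{lem:slack}(i) holds for $\DD$, and on qubits we have $\DD=\sD_{1,1}\le\sD_{\alpha',1}$. The derivation of~\eqref{eq:final} therefore gives $\DD(\rho\|\sigma)\le\sD_{\alpha',1}(\rho\|\sigma)$. Taking the infimum over $\alpha'$ completes the proof. \qed

\section{Concluding Remarks}\label{sec:concl}

We have shown that classical data and one qubit retain all Bayes errors of a pair of states, up to a factor polynomial in the dimension or in the Thompson distance. The same construction expresses every $\alpha$-$z$ divergence in the data-processing range as a regularized partially measured divergence. Combined with exact preparation procedures, it shows that these divergences are fixed by additivity, data processing, and their values on qubits.

The worst-case loss of a qubit instrument grows with an exponent between $1$ and $3$, and we do not know its value. Our proof uses the linear ordering of the priors, so it does not directly apply to three or more hypotheses. By Remark~\ref{rem:transpose}, an additive divergence that is determined by qubits must be invariant under transposition, and it would be interesting to know whether this condition is also sufficient. For the estimation question raised in~\cite{SGW}, Corollary~\ref{cor:petz} bounds the approximation error of unrestricted circuits. The statistical and computational cost of learning a good qubit instrument from copies of unknown states remains to be determined.

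\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\noindent\emph{Part (i).}
Take $(\rho,\sigma)=(\hat\tau,\hat\omega)$ from~\eqref{eq:unit} with $\alpha=1/2$, $z=1$, and $\delta=b^{-1/2}$. This pair belongs to $\cS_2(b)$, and Lemma~\ref{lem:stair} gives $Q_{1/2,1}(\rho\|\sigma)\le256\,b^{-1/2}$. Since $\rho\ge[v_0]/2$ and $\sigma\ge[v_1]/2$, every measurement with effects $M_x$ satisfies
\[
\sum_x\sqrt{\Tr[\rho M_x]\Tr[\sigma M_x]}\ge\frac12\sum_x\abs{\bra{v_0}M_x\ket{v_1}}\ge\frac12\,b^{-1/4}.
\]
The claim follows from~\eqref{eq:transfer}.

\medskip
\noindent\emph{Part (ii).}
Let $\varepsilon=4^{-L-1}$, and define $L\times L$ matrices by
\[
G_{ij}\coloneqq\varepsilon\,2^{i+j},\qquad\Delta\coloneqq\diag(16^{-1},\dots,16^{-L}).
\]
Since $\norm G_2\le1/3$, there are isometries $E,E'\colon\CC^L\to\CC^{2L}$ with $E^\dag E'=G$, and their ranges span $\CC^{2L}$. Put
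\[
A\coloneqq E\Delta E^\dag,\qquad B\coloneqq E'\Delta E'^\dag,\qquad A'\coloneqq A+\varepsilon^4B,\qquad B'\coloneqq B+\varepsilon^4A.
\]
The operators $A'$ and $B'$ have the same trace, which is less than $1$. Their normalizations $\rho,\sigma$ form a pair in $\cS_{2L}(256^{L+1})$.

We first bound the Bayes errors of this pair. Given $\gamma$, write $G=G_1+G_2$, where $G_1$ keeps the entries with $\gamma16^{-i}\le16^{-j}$ and $G_2$ keeps the others. Let $T$ project onto the range of $R\coloneqq E-E'G_1^\dag$. Then $(I-T)E=(I-T)E'G_1^\dag$ and $R^\dag E'=G_2$. The singular values of $R$ are at least $2/3$, so $T\le\frac94RR^\dag$. Hence
\[
\se_\gamma(A,B)\le\gamma\norm{G_1^\dag\Delta^{1/2}}_2^2+\frac94\norm{G_2\Delta^{1/2}}_2^2\le\frac94\sum_{i,j}G_{ij}^2\big(\gamma16^{-i}\wedge16^{-j}\big).
\]
Integration gives $J_{1/2}(A,B)\le\frac94\varepsilon^2L^2$. Next,
\[
\se_\gamma(A',B')\le\se_\gamma(A,B)+\min\{\varepsilon^4(1+\gamma),\gamma,1\}.
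\]
By the symmetry $\gamma\mapsto1/\gamma$, the last term contributes at most $\frac12\int_0^\infty\gamma^{-3/2}(\gamma\wedge2\varepsilon^4)\,d\gamma=2\sqrt2\,\varepsilon^2$ to $J_{1/2}$. Thus
\begin{equation}\label{eq:input}
J_{1/2}(A',B')\le6\,\varepsilon^2L^2.
\end{equation}

Now let $\cN\in\cI_m$. Recording the Kraus index in the classical register cannot increase the loss, so we may assume that $\cN$ is given by operators $K_x$. Let $(y_{xs})_{s=1}^m$ and $(y'_{xt})_{t=1}^m$ be orthonormal eigenbases of $K_xAK_x^\dag$ and $K_xBK_x^\dag$, and set
\[
f_{xs}\coloneqq E^\dag K_x^\dag y_{xs},\qquad g_{xt}\coloneqq E'^\dag K_x^\dag y'_{xt},\qquad\theta_{xst}\coloneqq\langle y_{xs}|y'_{xt}\rangle.
\]
From $\sum_xK_x^\dag K_x=I$, we obtain
\[
G=\sum_{x,s,t}\theta_{xst}\ket{f_{xs}}\!\bra{g_{xt}},\qquad
\sum_{x,s,t}\norm{f_{xs}}\norm{g_{xt}}\le\frac12\sum_{x,s,t}\big(\norm{f_{xs}}^2+\norm{g_{xt}}^2\big)=mL.
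\]
The eigenvalues of $K_xAK_x^\dag$ and $K_xBK_x^\dag$ are $\norm{\Delta^{1/2}f_{xs}}^2$ and $\norm{\Delta^{1/2}g_{xt}}^2$, so
\[
Q\coloneqq Q_{1/2,1}(\cN(A)\|\cN(B))=\sum_{x,s,t}\abs{\theta_{xst}}^2\,\norm{\Delta^{1/2}f_{xs}}\,\norm{\Delta^{1/2}g_{xt}}.
\]
Let $h=(2^{-i})_{i=1}^L$. For every $f\in\CC^L$, summing two geometric series gives the standard interpolation estimate
\[
\abs{\langle h|f\rangle}\le\sum_i\Big(2^{-i}\norm f\wedge2^i\norm{\Delta^{1/2}f}\Big)\le4\sqrt{\norm f\,\norm{\Delta^{1/2}f}}.
\]
By the Cauchy--Schwarz inequality, it follows that
\[
\varepsilon L^2=\bra hG\ket h\le\sum_{x,s,t}\abs{\theta_{xst}}\,\abs{\langle h|f_{xs}\rangle}\,\abs{\langle g_{xt}|h\rangle}\le16\sqrt{mL\,Q}.
\]
Finally, we combine this with~\eqref{eq:J}, the monotonicity of $\se_\gamma$, and~\eqref{eq:input}:
\[
\frac{\varepsilon^2L^3}{256\,m}\le Q\le2J_{1/2}\big(\cN(A'),\cN(B')\big)\le12\,\Lambda(\cN;\rho,\sigma)\,\varepsilon^2L^2.
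\]
Hence $\Lambda(\cN;\rho,\sigma)\ge L/(3072\,m)\ge2^{-12}L/m$. \qed

\end{document}
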